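# On a closedness theorem over ordered fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ujvári [10] showed that a recession condition makes the set $AC+P$ closed, where $A$ is a real matrix, $C$ is a closed convex set and $P$ is a polyhedron. He gave one proof from the Bolzano-Weierstrass theorem and one from separation theorems. We determine how much of the completeness of the real numbers this result needs. To every ordered field $F$ we assign a quantity $\lambda(F)$, defined by the gaps of $F$, which is an infinite cardinal or $\infty$. In the first case $\lambda(F)$ is exactly the least number of linear inequalities that describe a counterexample $C$. The lower bound holds in every dimension and is attained in the plane. In the second case the recession condition suffices for all closed convex sets. We construct a field of the second kind in which separation fails and the Bolzano-Weierstrass theorem fails even in its transfinite form. We apply the results to semi-infinite linear programs.

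**Keywords:** closedness theorems, ordered fields, Bolzano-Weierstrass theorem, semi-infinite programming

## 1 Introduction

Linear images of polyhedra are closed over every ordered field. For other convex sets the field matters. Consider

$$C_0:=\{(t,s)\in\mathbb Q^2:\ 0\le t\le 1,\ s\ge 0,\ s^2\le 2\le (s+t)^2\}.$$

This set is closed, convex and bounded in $\mathbb Q^2$, yet its projection to the $t$-axis is the half-open interval $(0,1]$.

So closedness theorems need some completeness. In [10] Ujvári unified two closedness theorems of Rockafellar [6], and showed that the Bolzano-Weierstrass theorem can be removed from the proof. Here we find exactly how far the assumptions on the field can be reduced. We begin with notation.

Let $F$ be an ordered field with its order topology, and put $\|x\|:=\max_i|x_i|$ on $F^n$. Convexity and boundedness are understood with scalars from $F$. For a nonempty convex set $C$, the *recession cone* $\operatorname{rec}C$ consists of the vectors $u$ with $C+tu\subseteq C$ for all $t\ge0$. The *barrier cone* $\operatorname{bar}C$ consists of the vectors $a$ for which $a^TC$ is bounded below. Relative interior is denoted by $\operatorname{ri}$.

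Linear inequalities are always non-strict. A *polyhedron* is the solution set of finitely many of them, and a *polytope* is a bounded polyhedron. We use without proof that sums and linear images of polyhedra are polyhedra, and that for nonempty polyhedra these operations commute with $\operatorname{rec}$. This holds over all ordered fields (see [9]).

For a matrix $A\in F^{m\times n}$, a nonempty closed convex set $C\subseteq F^n$ and a nonempty polyhedron $P\subseteq F^m$, consider the statements

a) $(A^T\operatorname{bar}P)\cap\operatorname{ri}(\operatorname{bar}C)\ne\emptyset$;

b) $A^{-1}(-\operatorname{rec}P)\cap\operatorname{rec}C\subseteq-\operatorname{rec}C$;

c) $AC+P$ is closed, and $\operatorname{rec}(AC+P)=A\operatorname{rec}C+\operatorname{rec}P$.

The following is Theorem 1.3 of [10].

**Theorem 1.1.** *Over $\mathbb R$, statements a) and b) are equivalent, and they imply c).*

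Let $\kappa$ be the *cofinality* of $F$, the least cardinality of an unbounded subset. It is an infinite regular cardinal. A *cut* is a partition $(X,Y)$ of $F$ into nonempty sets with $X<Y$. It is a *gap* if $X$ has no greatest and $Y$ no least element. Up to isomorphism, $\mathbb R$ is the only ordered field without gaps.

The *type* of a cut is $(\operatorname{cf}X,\operatorname{ci}Y)$, where $\operatorname{cf}X$ is the least cardinality of a cofinal subset of $X$, and $\operatorname{ci}Y$ is that of a coinitial subset of $Y$. Multiplication by $-1$ reverses types. Define

$$\lambda(F):=\min\{\max(\kappa,\mu):\ F\text{ has a gap of type }(\kappa,\mu)\}.$$

If there is no such gap, let $\lambda(F):=\infty$, regarded as larger than every cardinal. Our main result is the following.

**Theorem 1.2.** *Let $F$ be an ordered field.*

*(i) If $C$ is the solution set of fewer than $\lambda(F)$ linear inequalities, then a) implies b), and b) implies c).*

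*(ii) If $\lambda(F)=\infty$, then b) implies c) for every nonempty closed convex set $C$.*

*(iii) If $\lambda(F)\ne\infty$, then there is a bounded set $C\subseteq F^2$, described by $\lambda(F)$ linear inequalities, whose projection to the first axis is not closed. For this projection and $P=\{0\}$, both a) and b) hold and c) fails.*

For proper subfields of $\mathbb R$ we have $\lambda(F)=\aleph_0$. The same holds for the fields of real Laurent and Puiseux series, by the gap below the positive infinite elements. On the other hand, countable systems never give a counterexample when $\kappa>\aleph_0$, as in the usual hyperreal fields. The next theorem shows that the bound can be arbitrarily large, even when $\kappa=\aleph_0$.

**Theorem 1.3.** *For any infinite regular cardinals $\kappa\le\lambda$ there is a real closed field $F$ of cofinality $\kappa$ with $\lambda(F)=\lambda$.*

The tools behind the two proofs in [10] are not available in the generality of part (ii). The ordinary Bolzano-Weierstrass theorem holds only in $\mathbb R$ (see [4]). Its natural substitute, introduced by Sikorski [8], asks that bounded sequences of length $\kappa$ have cluster points. Even this is more than the closedness theorem needs, and convexity is the reason.

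**Theorem 1.4.** *There is an ordered field $F$ of cofinality $\aleph_1$ with $\lambda(F)=\infty$ in which some bounded sequence of length $\omega_1$ has no cluster point. Over this field some bounded closed nonconvex planar set has a nonclosed projection.*

Separation, and with it the barrier cone condition for arbitrary closed convex sets, does not extend beyond $\mathbb R$ at all.

**Theorem 1.5.** *If $F$ is not isomorphic to $\mathbb R$, then some closed convex cone $N\subsetneq F^2$ lies in no closed half-plane, and a) does not imply c) for closed convex sets in $F^3$.*

The closest earlier work known to us is the following. Robson [5] studied separation from closed convex sets over ordered fields, using functionals with values outside the field. Shelah [7] and Kuhlmann, Kuhlmann and Shelah [1] relate nested intervals to cuts whose two sides have equal cofinality. The one-dimensional case of Lemma 2.2 and the repeated filling of gaps in Theorem 1.3 belong to that circle of ideas. The link between Sikorski's property and Aronszajn trees is due to Schmerl [3], and Theorem 1.4 uses his idea. Our main contribution is Theorem 1.2, especially the lower bound (i), which has no restriction on the dimension or on gaps of other types.

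In §2 we prove an intersection theorem that replaces compactness. The theorems above are proved in §3, and §4 treats semi-infinite programs.

## 2 Gaps and nested convex sets

Sequences in this section are indexed by the ordinals $\alpha<\kappa$, and *eventually* means for all sufficiently large $\alpha$. A *nest* is a decreasing sequence of nonempty convex sets. A sequence $(t_\alpha)$ *tends to* the cut $(X,Y)$ if, for all $a\in X$ and $b\in Y$, eventually $a<t_\alpha<b$.

**Lemma 2.1.** *Let $(t_\alpha)$ tend to $(X,Y)$. If $t_\alpha\in X$ for arbitrarily large $\alpha$, then $\operatorname{cf}X=\kappa$. If $t_\alpha\in Y$ for arbitrarily large $\alpha$, then $\operatorname{ci}Y=\kappa$.*

**Proof.** In the first case the terms lying in $X$ are cofinal in $X$. By regularity of $\kappa$, any subset of $X$ of smaller cardinality is strictly exceeded by one of these terms. The second case is symmetric. □

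A nest need not have a common point. The next lemma gives a point whose distance from each member is comparable to the size of that member.

**Lemma 2.2.** *Suppose that $\lambda(F)>\kappa$, and let $(K_\alpha)$ be a nest of bounded sets in $F^n$.*

*(i) If the sets are polytopes, they have a common point.*

*(ii) With $k:=(3^n-1)/2$, the sets $(k+1)K_\alpha-kK_\alpha$ have a common point.*

**Proof.** A nest of bounded sets in $F$ with empty intersection defines a cut: $X$ consists of the points below some member, and $Y$ of the points above some member. If every member met both sides, Lemma 2.1 would give a gap of type $(\kappa,\kappa)$. Hence some member lies within one side.

Let $n=1$. In a nest of closed intervals with empty intersection, the left endpoints lie in $X$ and the right endpoints in $Y$. We have just excluded this, so (i) holds.

For (ii) write $K^+:=2K-K$, a convex set containing $K$. Suppose that the nest $(K_\alpha^+)$ has empty intersection, and let $(X,Y)$ be its cut. By symmetry assume $K_\alpha^+\subseteq X$ for some $\alpha$. Choose $s\in K_\alpha$, then $\beta\ge\alpha$ with $s<K_\beta^+$, and then $t\in K_\beta$. The point $2t-s$ exceeds $t$. It belongs to $K_\alpha^+\subseteq X$, so it lies below some point of $K_\beta$. Thus $2t-s\in K_\beta$, and

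$$s=2t-(2t-s)\in K_\beta^+,$$

a contradiction.

For $n>1$ we use induction. In (i), the first coordinate takes a common value on all $K_\alpha$, and we pass to the corresponding sections. In (ii), the first coordinate takes a common value on all $K_\alpha^+$, and we apply the induction hypothesis to the sections of these sets. It remains to note that applying $K\mapsto K^+$ to a convex set $n$ times gives $(k+1)K-kK$. □

Call a nest in $F^n$ *decisive* if no hyperplane meets all its members. By convexity, every nonzero affine function is then strictly positive or strictly negative on some member. Hence the relation

$$g\prec h\quad:\Longleftrightarrow\quad g<h\text{ throughout some }K_\alpha$$

makes the affine functions a linearly ordered vector space. For $g,h\succ0$ write $g\ll h$ if $lg\prec h$ for every positive integer $l$.

**Lemma 2.3.** *Suppose that $\lambda(F)>\kappa$, and let $(K_\alpha)$ be decisive. Every nonzero space $V$ of affine functions has a basis $e_0,\dots,e_r\succ0$ such that, for $i\ne j$ and every positive $c\in F$, either $ce_i\ll e_j$ or $e_j\ll ce_i$.*

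**Proof.** We use induction on $r=\dim V-1$, the case $r=0$ being clear. Take a basis of positive functions, call its largest member $e_0$, and call the others $g_1,\dots,g_r$. After discarding an initial part of the nest, the map

$$\varphi:=(g_1/e_0,\dots,g_r/e_0)$$

sends every $K_\alpha$ into $[0,1]^r$. Its denominator is positive, so it maps segments onto segments. Thus $(\varphi(K_\alpha))$ is a nest of bounded sets. Let $z$ be the point given by Lemma 2.2 (ii), and put $k:=(3^r-1)/2$ and $\theta:=1+1/k$.

The functions $g_i-z_ie_0$ span a complement $V'$ of $Fe_0$ in $V$. Let $0\prec h\in V'$. Then $h/e_0$ is an affine function of $\varphi$ that vanishes at $z$. Every $K_\alpha$ contains points $x,x'$ with $z=(k+1)\varphi(x)-k\varphi(x')$, and therefore

$$(h/e_0)(x')=\theta\,(h/e_0)(x).\tag{1}$$

Suppose that neither $h\ll e_0$ nor $e_0\ll h$. The powers of $\theta$ exceed every integer, and $h$ is not a multiple of $e_0$. So there is an integer $l$ with

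$$\theta^le_0\prec h\prec\theta^{l+1}e_0.$$

Both strict inequalities hold throughout some $K_\alpha$, contradicting (1). Thus $h\ll e_0$ or $e_0\ll h$ for every positive $h\in V'$. Adjoining $e_0$ to the basis of $V'$ supplied by induction completes the proof. □

**Theorem 2.1.** *Let $(K_\alpha)$ be a nest of bounded sets in $F^n$.*

*(i) Let $\kappa\le\lambda<\lambda(F)$. Let $\mathcal H$ be a set of at most $\lambda$ affine functions, each nonnegative on some $K_\alpha$. Then there is a point at which all functions in $\mathcal H$ are nonnegative.*

*(ii) If $\lambda(F)=\infty$ and the sets $K_\alpha$ are closed, they have a common point.*

**Proof.** We use induction on $n$, starting from the trivial case $n=0$. If a hyperplane meets every $K_\alpha$, we restrict everything to it. So assume that the nest is decisive, and choose $x^\alpha\in K_\alpha$.

For linearly independent affine functions $g,h$ with $h\succ0$, put

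$$X:=\{a\in F:ah\prec g\},\qquad Y:=\{b\in F:g\prec bh\}.\tag{2}$$

If both sets are nonempty, they form a cut, and $g(x^\alpha)/h(x^\alpha)$, which is eventually defined, tends to it. By Lemma 2.1,

$$\operatorname{cf}X=\kappa\quad\text{or}\quad\operatorname{ci}Y=\kappa.\tag{3}$$

(ii) Let $g$ be the $i$-th coordinate and $h=1$. By boundedness (2) is a cut, and by (3) it is not a gap. So $x_i^\alpha$ converges to $\max X$ or $\min Y$, whichever exists. Hence $(x^\alpha)$ converges, and its limit lies in every $K_\alpha$.

(i) Apply Lemma 2.3 to the space of all affine functions, obtaining $e_0,\dots,e_n$. Let $0\ne h=\sum c_ie_i\in\mathcal H$, so that $h\succ0$. Let $|c_j|e_j$ be the largest of the functions $|c_i|e_i$. By the choice of the basis,

$$n|c_i|e_i\prec|c_j|e_j\qquad(i\ne j).$$

Consequently $c_j>0$, and $h\ge0$ follows from the inequalities $e_0,\dots,e_n\ge0$ and

$$e_i\le be_j,\quad\text{where } b=\frac{c_j}{n|c_i|}\qquad(i\ne j,\ c_i\ne0).\tag{4}$$

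For each ordered pair $(i,j)$, let $S_{ij}$ be the set of numbers $b$ arising in (4) as $h$ runs through $\mathcal H$. Consider a pair with $S_{ij}\neq\emptyset$, and form (2) from the functions $e_i$ and $e_j$. Then $0\in X$, $S_{ij}\subseteq Y$ and $|S_{ij}|\le\lambda$.

We claim that $Y$ contains a nonincreasing sequence $(b_{ij}^\alpha)$ such that every element of $S_{ij}$ is at least as large as some term. This is clear if $Y$ has a least element or $\operatorname{ci}Y=\kappa$. Otherwise (3) shows that the cut is a gap of type $(\kappa,\mu)$. Since $\kappa\le\lambda<\lambda(F)$, we have $\mu>\lambda$. So $S_{ij}$ has a lower bound in $Y$, and a constant sequence will do.

Fix a cube containing $K_0$. Let $Q_\alpha$ be the set of its points satisfying

$$e_0,\dots,e_n\ge0,\qquad e_i\le b_{ij}^\alpha e_j\quad(S_{ij}\ne\emptyset).$$

These polytopes decrease, and each contains a member of the original nest. By Lemma 2.2 (i) they have a common point. This point satisfies all inequalities (4), and hence $h\ge0$ for all $h\in\mathcal H$. □

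Systems with fewer than $\kappa$ inequalities need no assumption on gaps.

**Lemma 2.4.** *Let $|J|<\kappa$. If the system $g_j^Tx\le q_j+\varepsilon p_j$ $(j\in J)$ is solvable for arbitrarily small $\varepsilon>0$, then it is solvable for $\varepsilon=0$.*

**Proof.** If $J$ is finite, the admissible values of $\varepsilon$ form a polyhedron, which is closed.

Otherwise the data generate a subfield $F'$ of cardinality less than $\kappa$. Choose a solution $x$ for some $\varepsilon>0$ below all positive elements of $F'$. Call $u\in F$ *small* if $|u|\le M\varepsilon$ for some $M\in F'$. The small elements form a vector space over $F'$ that meets $F'$ only in $0$.

Let $J_0$ consist of the indices for which $q_j-g_j^Tx$ is small. Choose $J_1\subseteq J_0$ indexing a maximal linearly independent family among the vectors $g_j$, $j\in J_0$. Using a right inverse with entries in $F'$, we find $x'$ such that $x'-x$ has small coordinates and $g_j^Tx'=q_j$ for $j\in J_1$.

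For $j\in J_0$, the vector $g_j$ is an $F'$-linear combination of the chosen ones. So $q_j-g_j^Tx'$ lies in $F'$ and is small, hence zero. For $j\notin J_0$, the number $q_j-g_j^Tx$ is at least $-\varepsilon p_j$ and is not small. It therefore exceeds every small element, and $q_j-g_j^Tx'>0$. □

## 3 Proof of the main theorem

We prove Theorem 1.2 in seven steps and then turn to Theorems 1.3–1.5. Steps 1–6 give parts (i) and (ii), and Step 7 gives part (iii). Fix a decreasing sequence $(\varepsilon_\alpha)_{\alpha<\kappa}$ in $(0,1]$ that converges to $0$.

**1.** Suppose that $C$ is described by linear inequalities and that a) holds. Take $y\in\operatorname{bar}P$ with $a:=A^Ty\in\operatorname{ri}(\operatorname{bar}C)$. Let $u\in\operatorname{rec}C$ and $-Au\in\operatorname{rec}P$. Then $a^Tu\le0$, whereas $g^Tu\ge0$ for all $g\in\operatorname{bar}C$. For each such $g$ we also have $a-\varepsilon g\in\operatorname{bar}C$ for some $\varepsilon>0$, so $g^Tu=0$. In particular $u$ is orthogonal to the normals of the inequalities describing $C$. Hence $-u\in\operatorname{rec}C$, and b) holds.

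**2.** From now on assume b) and the hypothesis of (i) or (ii). By translation, $0\in C$ and $0\in P$. We remove the lineality space $L:=\operatorname{rec}C\cap(-\operatorname{rec}C)$ as in [10], replacing $C$ by $C\cap L^\perp$ and $P$ by $P+AL$. This changes neither $AC+P$ nor $A\operatorname{rec}C+\operatorname{rec}P$, and it adds only finitely many inequalities to the description of $C$.

If $u\in L^\perp\cap\operatorname{rec}C$ and $-A(u+l)\in\operatorname{rec}P$ for some $l\in L$, then b) gives $u+l\in L$, so $u=0$. Write the new polyhedron as $P=\{z:Bz\le p\}$, where $p\ge0$, and put $G:=-BA$. For the new data we thus have

$$u\in\operatorname{rec}C,\ Gu\le0\quad\Longrightarrow\quad u=0.\tag{5}$$

We also note that

$$\bigcap_\alpha\varepsilon_\alpha C\subseteq\operatorname{rec}C.\tag{6}$$

Indeed, for $u$ in the intersection, $C$ contains all nonnegative multiples of $u$. If $x\in C$ and $t\ge0$, then $x+tu$ is the limit of the points $(1-\varepsilon_\alpha)x+\varepsilon_\alpha(tu/\varepsilon_\alpha)$ of the closed set $C$.

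**3.** Consider sets of the form

$$K_\alpha=\{x\in\rho_\alpha C:\ G'x\le q'+\varepsilon_\alpha p'\},\tag{7}$$

where $G'$ is a finite matrix, $p'\ge0$, and either $\rho_\alpha=1$ for all $\alpha$ or $\rho_\alpha=\varepsilon_\alpha$ for all $\alpha$. They decrease, since $0\in C$. We claim that if they are nonempty and bounded, then they have a common point.

If $\lambda(F)=\infty$, this is Theorem 2.1 (ii). Otherwise $C$ is described by $\lambda<\lambda(F)$ inequalities $g_j^Tx\le r_j$ with $r_j\ge0$, and $\rho_\alpha C$ is described by $g_j^Tx\le\rho_\alpha r_j$. If $\lambda\ge\kappa$, all the sets (7) together involve at most $\lambda$ inequalities, and Theorem 2.1 (i) applies. If $\lambda<\kappa$, Lemma 2.4 gives a solution with $\varepsilon_\alpha$ replaced by $0$, and this solution lies in every $K_\alpha$.

**4.** We show that $\{x\in C:Gx\le q\}$ is bounded for every $q$. We may assume $q\ge0$. If this set is unbounded, then each of the decreasing sets

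$$\{x\in\varepsilon_\alpha C:\ Gx\le\varepsilon_\alpha q\}$$

meets the boundary of the unit cube. One of the $2n$ facets meets all of them, and its intersections with them have the form (7). By Step 3 and (6), there is $u\in\operatorname{rec}C$ with $\|u\|=1$ and $Gu\le0$. This contradicts (5).

**5.** Let $y$ lie in the closure of $AC+P$, and let $\mathbf 1$ be the all-ones vector. The sets

$$\{x\in C:\ Gx\le p-By+\varepsilon_\alpha\mathbf 1\}$$

are nonempty, and they are bounded by Step 4. A common point $x$ satisfies $B(y-Ax)\le p$. So $y\in AC+P$, and this set is closed.

**6.** Let $w\in\operatorname{rec}(AC+P)$. Then $w/\varepsilon_\alpha\in AC+P$, so the sets

$$\{x\in\varepsilon_\alpha C:\ Gx\le-Bw+\varepsilon_\alpha p\}$$

are nonempty. They are bounded by Step 4. By (6), a common point $x$ lies in $\operatorname{rec}C$, and it satisfies $B(w-Ax)\le0$. Hence $w\in A\operatorname{rec}C+\operatorname{rec}P$. The opposite inclusion is immediate, so c) holds.

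**7.** Let $(X,Y)$ be a gap of type $(\kappa,\mu)$ with $\max(\kappa,\mu)=\lambda(F)$. Choose an increasing cofinal sequence $(a_\alpha)_{\alpha<\kappa}$ in $X$ and a decreasing coinitial sequence $(b_\nu)_{\nu<\mu}$ in $Y$. After translation, $a_0=0$. Let $C$ consist of the points $(t,s)$ with

$$0\le t\le1,\qquad 0\le s\le b_\nu\ \ (\nu<\mu),\qquad s\ge a_\alpha-t/\varepsilon_\alpha\ \ (\alpha<\kappa).\tag{8}$$

These are $\lambda(F)$ inequalities. For $t=0$ a solution $s$ would fill the gap, so there is none. For $0<t\le1$ choose $\beta$ with $t/\varepsilon_\beta\ge b_0$. Then $s=a_\beta$ is a solution, because $a_\alpha\le a_\beta$ for $\alpha\le\beta$, and $a_\alpha-t/\varepsilon_\alpha\le0$ for $\alpha>\beta$.

Thus the projection of $C$ is $(0,1]$. As $C$ is bounded, $\operatorname{bar}C=F^2$ and $\operatorname{rec}C=\{0\}$, so a) and b) hold. □

The sum of the set (8) and the segment $\{0\}\times[-b_0,0]$ is not closed either: it contains $(t,0)$ for $0<t\le1$ but not for $t=0$. The second proof in [10] uses the auxiliary fact that a polytope plus a closed convex set is closed. Over an ordered field, this fact is therefore already equivalent to the general implication from b) to c).

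**Proof of Theorem 1.3.** Let $F_0$ be the real closure of $\mathbb Q(u_\alpha:\alpha<\kappa+\kappa)$, where the sum is an ordinal sum and each $u_\alpha$ exceeds the field generated by its predecessors. This field has cardinality and cofinality $\kappa$. The bounded sequence $(u_\alpha)_{\alpha<\kappa}$ has no supremum in any ordered extension, since subtracting $1$ from an upper bound gives another. So it defines a gap in every such extension. In particular $\lambda(F_0)=\kappa$.

Now let $\lambda>\kappa$. If an element $x$ filling a gap is adjoined to a real closed field, the old field remains cofinal. Indeed, each factor $|x-c|$ or $(x-c)^2+d^2$ of a rational function lies between two positive elements of the old field. Taking real closures also preserves cofinal subfields. By transfinite iteration we obtain a chain $(F_\xi)_{\xi<\lambda}$ of real closed fields, with $F_0$ cofinal in each, such that $F_{\xi+1}$ fills all gaps of $F_\xi$. Let $F$ be its union.

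Consider a gap $(X,Y)$ of $F$ with $\operatorname{cf}X=\kappa$; we have seen that one exists. By regularity of $\lambda$, an increasing cofinal sequence $(a_\alpha)$ of $X$ lies in some $F_\xi$. For $\eta\ge\xi$ the set $Y\cap F_\eta$ has no least element. Otherwise $(a_\alpha)$ would converge to that element in $F_\eta$, and hence in $F$.

So the induced cut of $F_\eta$ is a gap, and $F_{\eta+1}$ contains an element of $Y$ below all of $Y\cap F_\eta$. These $\lambda$ elements are coinitial in $Y$. Any subset of $Y$ of smaller cardinality lies in some $F_\eta$, and so is not coinitial. Hence $\operatorname{ci}Y=\lambda$, and $\lambda(F)=\lambda$. □

**Proof of Theorem 1.4.** We use Aronszajn's theorem ([2], Chapter II, §5) in the following form. There is a set $T$ of sequences $t:\alpha\to\mathbb N$, $\alpha<\omega_1$, which is closed under initial segments, has a nonempty countable set of members of each length, and contains no uncountable chain.

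Let $\Gamma$ be the group of finitely supported functions $\omega_1\to\mathbb Z$, ordered by the sign of the last nonzero value. Denote its unit vectors by $\gamma_\alpha$. Let $H=\mathbb Q((\Gamma))$ be the Hahn field of series $\sum c_\gamma\tau^\gamma$ with well-ordered support, ordered by the sign of the coefficient of the least exponent. Put

$$\varepsilon_\alpha:=\tau^{\gamma_\alpha},\qquad x_t:=\sum_{\beta\in\operatorname{dom}t}t(\beta)\varepsilon_\beta\quad(t\in T).$$

Let $F'$ be the subfield generated by these elements, and let $F$ be its topological closure in $H$. Then $F$ is an ordered field of cofinality $\aleph_1$, and $\varepsilon_\alpha\to0$.

We first show that every bounded subset of $F$ can be covered by countably many intervals of any prescribed positive length. Fix $\beta<\alpha<\omega_1$. Let $\Gamma_\alpha$ and $\Gamma^\alpha$ be the subgroups supported below $\alpha$ and from $\alpha$ on, respectively. Regrouping terms identifies $H$ with $H_\alpha((\Gamma^\alpha))$, where $H_\alpha=\mathbb Q((\Gamma_\alpha))$.

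Let $E_\alpha\subseteq H_\alpha$ be the countable field generated by the $\varepsilon_\delta$ with $\delta<\alpha$ and the $x_t$ with $t$ of length at most $\alpha$. For longer $t$ we have

$$x_t=x_{t|\alpha}+\sum_{\delta\ge\alpha}t(\delta)\varepsilon_\delta.$$

So every generator of $F'$ lies in the field $E_\alpha((\Gamma^\alpha))$, and hence all of $F'$ does. An element $x\in F'$ with $|x|\le1/\varepsilon_\beta$ has no negative exponent in $\Gamma^\alpha$. It is therefore within $\varepsilon_\beta$ of its constant term, which belongs to $E_\alpha$. Since $\beta$ is arbitrary and $F'$ is dense in $F$, the covering assertion follows.

Consequently every bounded increasing sequence of length $\omega_1$ in $F$ is Cauchy. Otherwise it would have uncountably many terms whose mutual distances exceed a fixed positive element. Along such a Cauchy sequence, the part of the series below any fixed exponent is eventually constant. The sequence thus converges in $H$, and so in $F$. Its limit is its supremum, which proves $\lambda(F)=\infty$.

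Finally choose $t_\alpha\in T$ of length $\alpha$. The sequence $(x_{t_\alpha})$ lies in $[0,1]$. Suppose that it has a cluster point $x$, and let $c(\delta)$ be the coefficient of $\varepsilon_\delta$ in $x$. For every $\beta$ there is $\alpha\ge\beta$ with $|x-x_{t_\alpha}|<\varepsilon_\beta$, whence $c|\beta=t_\alpha|\beta\in T$. This gives an uncountable chain, a contradiction.

It follows also that the closure of $\{(\varepsilon_\alpha,x_{t_\alpha}):\alpha<\omega_1\}$ has no point with first coordinate $0$. The projection of this bounded closed set to the first axis is not closed. □

**Proof of Theorem 1.5.** Take a gap $(X,Y)$. Let $N$ consist of the points $x\in F^2$ such that $x_2-sx_1\ge0$ for all $s$ in some interval $[a,b]$ with $a\in X$, $b\in Y$. This is a convex cone.

For $x\ne0$, the function $s\mapsto x_2-sx_1$ has a constant strict sign on some such interval. So exactly one of $x,-x$ lies in $N$, and it lies in the interior. Hence $N$ is closed and $N\neq F^2$. Every line through the origin contains an interior point of $N$, so $\operatorname{bar}N=\{0\}$.

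Put $v:=(0,1)\in N$, and let $C$ be the closure of the convex set

$$C_1:=\{(x+\varepsilon v,\,r):\ x\in N,\ \varepsilon>0,\ r\ge1/\varepsilon-\varepsilon\}.$$

Since $\operatorname{bar}N=\{0\}$ and $r$ takes all values, $\operatorname{bar}C=\{0\}$. So a) holds for $P=\{0\}$ and the projection $A$ to the first two coordinates.

We have $\varepsilon v\in AC$ for all $\varepsilon>0$. For $M>0$, the points of $C_1$ with $r\le M$ have $\varepsilon\ge1/(M+1)$. They project into the closed set $N+v/(M+1)$, which misses the origin. Therefore $0\notin AC$, and c) fails. □

## 4 Attainment and duality

In [10] closedness gives both attainment of the optimal value and absence of a duality gap. Over ordered fields these two conclusions behave differently. Consider the semi-infinite linear programs

$$
\begin{aligned}
(P):&\quad\inf\ c^Tx,\qquad g_j^Tx\ge q_j\ \ (j\in J),\\
(D):&\quad\sup\ \textstyle\sum_j y_jq_j,\qquad \sum_jy_jg_j=c,\quad y\ge0\text{ of finite support}.
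\end{aligned}
$$

Call $(P)$ *regular* if every $u$ satisfying $c^Tu\le0$ and $g_j^Tu\ge0$ $(j\in J)$ satisfies $g_j^Tu=0$ for all $j$. This holds, for instance, when the feasible set is nonempty and bounded.

**Theorem 4.1.**

*(i) If $(P)$ is feasible and regular, $|J|<\lambda(F)$, and the infimum exists in $F$, then it is attained.*

*(ii) If $\lambda(F)\ne\infty$, this fails for a regular program with two variables and $\lambda(F)$ constraints.*

*(iii) If $F$ is not isomorphic to $\mathbb R$, there is a regular program with two variables for which the optimal values of $(P)$ and $(D)$ are attained and different.*

**Proof.** For (i), apply Theorem 1.2 (i) to the feasible set $C$, the matrix $c^T$ and the polyhedron $[0,\infty)$. Regularity is statement b). So $c^TC+[0,\infty)$ is closed and contains its infimum.

For (ii), minimize $t$ subject to (8).

For (iii), take a gap $(X,Y)$ and minimize $-x_1$ subject to

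$$0\le x_1\le1,\qquad ax_1\le x_2\le bx_1\quad(a\in X,\ b\in Y).$$

The origin is the only feasible point, so the primal value is $0$. Every finite subsystem has a solution with $x_1=1$, so every dual feasible solution has value at most $-1$. The constraint $x_1\le1$ alone gives the value $-1$. □

We leave one question open. For a given field, what is the least number of inequalities describing a set $C$ for which b) can hold while a) fails?

**Conclusion.** For arbitrary closed convex sets, the recession form of Ujvári's closedness theorem holds over an ordered field of cofinality $\kappa$ exactly when no gap has a side of cofinality $\kappa$. This condition is strictly weaker than the transfinite Bolzano-Weierstrass property. When it fails, the least number of inequalities describing a counterexample is $\lambda(F)$, and two variables suffice to reach that number.
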